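# Timely Gossiping with Short Packets: The Cost of Slice Labels and Coding Headers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ nodes that track $m\le n$ changing files through anonymous random phone calls. A call carries $b$ bits, headers included, and a file has $\ell b$ bits. We consider *safe* protocols, which never report a wrong file even if packets are lost, duplicated or misdelivered. For libraries of at most $n^{1/40}$ bits, we show that their optimal worst-case version age is $\Theta(m+\frac{\log n}{\ell}+mb2^{-b}\log n)$. For libraries of any size, the formula remains tight among linear protocols, and holds within a factor $O(\log\log n)$ among all safe protocols. In the tight cases with $m\ell\ge\log n$, age $O(m)$ is therefore achievable exactly when $b\ge\log_2\log_2 n+\log_2\log_2\log_2 n-O(1)$. Our protocol reaches this threshold by cutting pieces into bits inside the network and reassembling them later. Forwarding linearly coded pieces unchanged cannot reach it.

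## I. Introduction

Sensor fields, vehicle fleets and replicated databases must keep many devices up to date without central coordination. Gossip protocols do this through repeated contacts between random pairs of nodes. The updates in such systems can be short, and then the bits that identify a packet compete with the data it carries.

The spreading of several messages by gossip is studied in [1]–[3]. [1] shows that random linear coding (RLC) delivers $n$ messages to $n$ nodes in $O(n)$ rounds, and [2] obtains $O(k+\log n)$ rounds for $k$ messages. [3] achieves the latter order for the pieces of one file with the uncoded INTERLEAVE protocol. It also proposes combining an erasure code with PRIORITY PUSH, in which nodes forward their newest piece.

For changing files, freshness is measured by the version age, the number of versions by which a node trails the source; see [4] for a survey. [5] shows that plain gossip in a complete network has age $\Theta(\log n)$, which becomes $\Theta(n\log n)$ when the rate is shared among $n$ files. Kaswan and Ulukus [6] remove the logarithm from both bounds, using INTERLEAVE for one file and RLC for $n$ files. Their model does not charge for slice labels or coding coefficients.

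Overhead has been examined in other settings. The closest work is [7], which charges for coding coefficients in adversarial dynamic networks with messages of at least $\log n$ bits. [8] bounds the total number of bits needed to spread a rumor. [9] and [10] spread a single bit with constant-size messages under noise and transient faults, respectively. [10] also notes that long messages cannot simply be fragmented, because the fragments reach different nodes.

This leaves the question of how thin the slices of [6] can be made once every bit is counted. In this work, we answer it for anonymous calls and safe protocols, a class that includes both protocols of [6]. Logarithms are to base two, and we write
$$x=\frac{2^b}{\log n}.$$
We show that the optimal age has order $\frac{\log n}{\ell}+\frac{mb}{\rho}$, where $\rho$ can be read as the number of useful bits per packet:

| Protocols | Library size | $\rho$ |
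|---|---|---|
| safe | at most $n^{1/40}$ bits | $\min(b,x)$ |
| linear | any | $\min(b,x)$ |
| forwarding of linearly coded pieces | any | $\log(1+x)$ |

For nonlinear safe protocols with larger libraries, our bounds differ by a factor $O(\log\log n)$.

The last row is what one would expect: about $\log n$ pieces are in transit, so a label takes $\log\log n$ bits and leaves $\log x$ for data. The other rows show that relays can do exponentially better than this, up to the packet size, and no better.

## II. Gossiping with Few Files

There are $n$ nodes and $m\le n$ files with distinct sources. Each file has $B=\ell b$ bits and may be updated at the start of any time slot. The contents in slot $0$ are known to all. Throughout, $n$ is sufficiently large and implied constants are absolute.

A slot consists of $\ell$ minislots. In each minislot, every node calls an independent, uniformly random other node, its *target*. A call consists of a request and a reply with $b$ bits in total, split in a way fixed in advance for each minislot. Both depend on the sender's state at the start of the minislot, and the reply may also depend on the request. This covers pushes and pulls.

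Nodes share a clock, know $n$, and may use different programs and private or shared coins. Calls are anonymous: a node observes only the multiset of incoming requests and the reply to its own request.

At the start of slot $t$, node $v$ holds a *claim* for each file $f$, which states the contents of $f$ in some slot $s\le t$. Its version age $X_t^{vf}$ is the number of updates of $f$ in slots $s+1,\dots,t$. We denote by $\Delta$ the long-run average of $\mathbb E[X_t^{vf}]$ over $t$, $v$ and $f$, under the worst update process.

A *packet* is a pair (minislot, request) or a triple (minislot, request, reply), so there are at most $2^{b+1}$ packets per minislot. A node *offers* a pair if it makes that request, and offers a triple if it would give that reply to that request. Targets receive pairs and callers receive triples. In a *faulty run*, each node may be handed, in each minislot, any multiset of offered pairs and any offered triple that matches its request. We consider three classes of protocols.

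- A protocol is **safe** if all claims are true in every faulty run, for all contents and coins.
- It is **linear** if each packet stands for a system of linear equations over $\mathbb F_2$ in the contents so far. The system may be empty and may depend on shared coins. A node offers a packet or makes a claim only if it follows from the equations it has received, the initial contents and its own file.
- A linear protocol is **forwarding** if each nonempty system gives the value of one *piece*, a linear function of one version of one file. Nodes other than that file's source offer a piece only after receiving that same piece.

Linear protocols are safe, since by induction all offered equations are true. With headers included, INTERLEAVE is a forwarding protocol. RLC is safe, and is linear over fields of characteristic two.

**Theorem 1.** *Every safe protocol has $\Delta=\Omega(m+\frac{\log n}{\ell})$. If $mB\le n^{1/40}$, it also has $\Delta=\Omega(mb/x)$.*

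**Proof:** Let every source draw independent uniform contents in every slot. Fix $t>\tau\ge0$ and consider the *window* of slots $t-\tau,\dots,t-1$. It has at most
$$M=2^{b+1}\tau\ell$$
packets. Condition on all coins and on everything before the window.

Contents of slots $t-\tau,\dots,t$, and claims about them, are called *fresh*. Other claims are *stale*. An *execution* is a choice of the fresh contents and of the targets in the window. The *view* of a node is what it receives in the window. A stale claim at time $t$ has age at least $\tau+1$. Hence $\Delta=\Omega(y)$ if, for $\tau=\lfloor y\rfloor$, a constant fraction of the claims is stale in expectation.

*Step 1: Propagation and bandwidth.* These two bounds are standard. The set of nodes that a source can have influenced grows by a factor of at most $3$ per minislot in expectation. For $\tau=\lfloor\log_3 n/(2\ell)\rfloor$, its expected size is at most $\sqrt n$. No other node can safely make a fresh claim about that file, so $\Delta=\Omega(\log n/\ell)$.

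Next, let $W$ be the uniform fresh contents of some set of files. Suppose that a random variable $Y$ determines a fresh version of $Z(Y)$ of these files. Given $Y$, at most a $2^{-BZ(Y)}$ fraction of the values of $W$ is possible, so
$$B\,\mathbb E[Z(Y)]\le I(W;Y)\le H(Y).\tag{1}$$
Condition on the targets and on a node's own file, and let $Y$ list the bits exchanged in its calls. It takes part in $2\tau\ell$ calls on average, so by (1) it makes at most $2\tau$ fresh claims about other files on average. Taking $\tau=\lfloor m/8\rfloor$ gives $\Delta=\Omega(m)$.

*Step 2: Typical executions.* Now assume $mB\le n^{1/40}$ and set
$$d=\lfloor\log n/70\rfloor,\qquad \tau=\lfloor mbd/2^{b+3}\rfloor .$$
Then $M\le mBd/4\le n^{1/30}$ and $81^d\le n^{1/10}$.

We set aside nodes with which to build faulty runs. Form disjoint *pools* $P_p$, one for each packet $p$, and one further pool $P_*$. Each non-source node joins each pool with probability $n^{-1/10}$, independently of the other nodes and of the execution.

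Let $\nu(p)$ be the number of nodes offering $p$, and call $p$ *rare* if $\nu(p)\le n^{1/3}$. The *type* of a node in a minislot is the first rare packet it received earlier in the window, with ties broken in a fixed order, or "none". A node is *up to date* if it makes at least $m/2$ fresh claims at time $t$. With probability $1-o(1)$, all of the following hold.

- **(E1)** Every offered packet is offered by a node outside the pools. Considering the lowest-numbered node offering each packet bounds the failure probability by $M(M+1)n^{-1/10}$.
- **(E2)** No node receives two distinct rare packets. Given the past, a node receives a given rare packet with probability at most $2n^{-2/3}$. In one minislot, receptions of two distinct packets are mutually exclusive or depend on different nodes' targets. The failure probability is thus at most $4M^2n^{-1/3}$.
- **(E3)** Each packet $p$ is received by at most $8(\nu(p)+\log n)$ nodes. This is immediate for requests. For replies it follows from the Chernoff bound, since the offering nodes receive $\nu(p)$ calls on average.
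- **(E4)** Whenever more than $n^{1/10}\ln n$ non-source nodes of one type offer $p$, one of them lies in $P_p$. The failure probability is at most $M(M+1)/n$.
- **(E5)** If at least $n/2$ nodes are up to date, more than $\sqrt n$ of them lie in $P_*$. This follows from the Chernoff bound.

*Step 3: Derivable packets.* Fix the pools and an execution satisfying (E1). Proceeding in time order, call $p$ *derivable* if it is offered, or if some node of $P_p$ would offer it after some view consisting of derivable packets. Safety implies the following.

$(\ast)$ *A claim that a node of $P_*$ would make after a view of derivable packets is true in this execution.*

To see this, keep the contents, and give all nodes outside the pools their actual views, which (E1) permits. For each derivable packet $p$ that was not offered, give the witnessing node of $P_p$ its witnessing view. Give the node of $P_*$ the view in question, and complete the run arbitrarily. The pools are disjoint, so these instructions do not conflict. By induction on time, every derivable packet is offered. The result is a faulty run, and $(\ast)$ follows.

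*Step 4: A small partition.* Let $Q$ be a set of executions satisfying (E1). A packet is *sure* if it is derivable in all of them, and *open* if it is derivable in some but not all. For open packets, write $q\preceq p$ if $p$ is derivable in every execution of $Q$ in which $q$ is.

Suppose an open packet $p$ has at least $d$ open packets below it and at least $d$ above it, counting itself. Split $Q$ according to whether $p$ is derivable. In one part, all packets above $p$ become sure. In the other, no packet below $p$ is derivable. Each part therefore has at least $d$ fewer open packets. A query that makes progress on either answer is also the idea behind the clique versus independent set protocol of [11].

Starting from all executions satisfying (E1), split until no such $p$ remains. This gives at most $2^{M/d}\le2^{mB/4}$ *cells*. In a cell, call an open packet *low* if it has fewer than $d$ open packets below it. Every other open packet has fewer than $d$ above it.

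A *chain* is a set of open packets from distinct minislots that increases under $\preceq$ with time. Its low packets all lie below its last low packet, and its remaining packets all lie above the first of them. Hence
$$\sum_{\text{chains }C}8^{|C|}\le(1+M9^d)^2.\tag{2}$$

*Step 5: Open packets stay rare.* Take an execution satisfying (E1)–(E5), and let $Q$ be its cell. We show by induction on time that every open packet $p$ is rare.

A received packet is derivable, so it is sure or open. By the induction hypothesis and (E2), a node of type $q$ has received only sure packets apart from $q$. Suppose that more than $n^{1/10}\ln n$ non-source nodes of type $q$ offer $p$. By (E4), one of them lies in $P_p$. If $q$ were sure or "none", its view would make $p$ sure. Thus $q$ is open, and the same view shows $q\preceq p$.

Counting the nodes that offer $p$ by type and using (E3), we get
$$\nu(p)\le A+8\sum_{q\preceq p,\ q\text{ earlier}}\nu(q),$$
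where $A=m+(M+1)n^{1/10}\ln n+8M\log n=O(n^{2/15}\log n)$. Unrolling this recursion and applying (2),
$$\nu(p)\le A(1+M9^d)^2=O(n^{3/10}\log n)\le n^{1/3}.$$
This completes the induction. By (E3), fewer than $\sqrt n$ nodes receive any open packet.

If at least $n/2$ nodes are up to date, (E5) now gives an up-to-date node in $P_*$ whose view contains only sure packets. By $(\ast)$, its claims hold throughout $Q$. They fix at least $mB/2$ uniform bits, so $\mathbb P(Q)\le2^{-mB/2}$. Summing over such cells and averaging over the pools,
$$\mathbb P(\text{at least }n/2\text{ nodes are up to date})\le2^{-mB/4}+o(1)<0.85 .$$
Outside this event, at least a quarter of all claims are stale. Therefore $\Delta=\Omega(mbd/2^b)=\Omega(mb/x)$. $\blacksquare$

### A. An Achievable Gossiping Protocol: SPLIT-MERGE

Keeping $\log n$ pieces of $g$ bits in transit takes about $2^g\log n$ distinct messages. Keeping their individual bits in transit takes only $2g\log n$. Single bits waste bandwidth, but this matters little while few nodes carry them. SPLIT-MERGE therefore uses whole pieces only at the two ends of their journey.

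**Theorem 2.** *For all $m\le n$, $b$ and $\ell$, there is a push-only linear protocol with*
$$\mathbb E[X_t^{vf}]=O\Big(\frac{\log n}{\ell}+\frac{mb}{\min(b,x)}\Big)$$
*for all $v,f,t$ and every update sequence. There is also a push-only forwarding protocol for which this holds with $\log(1+x)$ in place of $\min(b,x)$.*

Group the minislots into *rounds* of eight, and reserve the all-zero string for silence. Since $8(2^b-1)\ge2^{b+2}$, a node can push any one of $2^{b+2}$ messages per round, using one of its eight calls. With probability $1/n$ it delivers the message to itself instead, so its target in the round is uniform over all $n$ nodes. For the analysis, we give silent nodes independent uniform targets too.

Let $L=\lceil\log n\rceil$. A *batch* consists of $r\le L$ pieces of $g$ bits each. The first lemma adapts PRIORITY PUSH [3] to pieces that start at many nodes.

**Lemma 1.** *Let $1\le\sigma\le n/8$ and $D=\lfloor\log(n/(8\sigma))\rfloor$. Suppose that each piece $i$ starts at a random set $S_i$, independent of future targets, with $\sigma/2\le\mathbb E|S_i|\le\sigma$ and $\mathbb E|S_i|^2\le2\sigma^2$. In $3r+D+1$ rounds, using $2^g\min(r,D+1)$ distinct messages per round, each piece can be delivered to each node with probability at least $1/300$.*

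**Proof:** Piece $i$ is *live* in rounds $3i+1,\dots,3i+D+1$. A node holds it if it belongs to $S_i$ or has received it during this procedure. Each node pushes the highest-numbered live piece that it holds, labelled by its position among the live pieces.

Let $R_i(3i)=S_i$, and obtain $R_i(j+1)$ from $R_i(j)$ by adding its members' targets in round $j+1$. A set of size $a$ grows to size at most $2a$, and to expected size
$$a+(n-a)\big(1-(1-1/n)^a\big)\ge2a(1-a/n).$$
Given $S_i$, the expected size after $D$ rounds is thus at least $2^D|S_i|-4^D|S_i|^2/n$. With $z=2^D\sigma/n\in(1/16,1/8]$, this gives
$$\mathbb E|R_i(3i+D)|\ge nz/2-2nz^2\ge nz/4 .$$
At the same time, the sets $R_{i'}$ already started for $i'>i$ have total expected size at most $nz\sum_{k\ge1}8^{-k}=nz/7$.

For $3i\le j\le3i+D$, a node that lies in $R_i(j)$ but in no started $R_{i'}(j)$ with $i'>i$ pushes piece $i$ in round $j+1$. Indeed, it holds no higher live piece. It holds piece $i$ by induction on $j$: for $j>3i$, it either had the same property one round earlier or was the target of a node that did.

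The expected number of nodes pushing piece $i$ in its last live round is therefore at least $nz(\frac14-\frac17)>n/150$. Since $a\le n$ pushes hit a given node with probability at least $a/(2n)$, the lemma follows. $\blacksquare$

The second lemma creates large starting sets, which makes $D$ small and the labels in Lemma 1 short.

**Lemma 2.** *Let $r=L$ and $1\le g\le\frac12\log\log n$. In $O(L)$ rounds, using at most $2gL$ distinct messages per round, one can create sets $S_i$ as in Lemma 1 with $D=O((\log\log n)^2)$.*

**Proof:** Let $U=2^J$ be the largest power of two not exceeding $n/L^3$. There are four phases.

1. *Hand over* ($L$ rounds). In round $i$, the source of piece $i$ pushes it without a label.
2. *Split* ($g$ rounds). In round $k$, the recipient of piece $i$ pushes its $k$th bit with label $(i,k)$. A recipient of several pieces serves only the first.
3. *Grow* ($J$ rounds). A node becomes a *carrier* of the first labelled bit it receives in phase 2 or 3, with ties broken by label. In every round of phases 3 and 4, each carrier pushes its bit.
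4. *Merge* ($g$ rounds). No new carriers are created. A node joins $S_i$ if, for every $k$, it receives bit $(i,k)$ in round $k$ of this phase.

Let $\eta$ be the number of carriers of a given bit. After phase 2, $\eta\le1$. Equality holds unless two pushes so far had the same target, which has probability $O(L^4/n)$.

After $j$ rounds of phase 3, $\eta\le2^j$, and there are at most $2^jgL$ carriers in all. A push creates a new carrier of its bit unless its target is a carrier or is hit by another push. The next round therefore multiplies $\mathbb E[\eta]$ by at least $2(1-2^jgL/n)$. At the end of the phase,
$$\eta\le U,\qquad \mathbb E[\eta]\ge U\big(1-UgL/n-O(L^4/n)\big)\ge U(1-2g/L^2).$$

Given the carriers, a node receives bit $(i,k)$ in round $k$ of phase 4 with probability $1-(1-1/n)^\eta$. Write this as $a_kU/n$. Then $a_k\in[0,1]$ and $\mathbb E[a_k]\ge1-3g/L^2$.

Put $\delta=(U/n)^g$. The rounds are independent given the carriers, and $\prod_ka_k\ge1-\sum_k(1-a_k)$. Hence each node joins $S_i$ with probability between $\delta/2$ and $\delta$. Two given nodes are both hit by $\eta$ pushes with probability at most $(U/n)^2$, so both join with probability at most $\delta^2$.

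Finally, $\delta\le1/8$ and $\log(1/\delta)\le g\log(2L^3)=O((\log\log n)^2)$. Thus $\sigma=\delta n$ lies in $[1,n/8]$, and $\mathbb E|S_i|^2\le\sigma+\sigma^2\le2\sigma^2$. $\blacksquare$

**Proof of Theorem 2:** For the forwarding protocol, apply Lemma 1 with $\sigma=1$ and $S_i$ consisting of the source of piece $i$. Use $(g,r)=(1,2^b)$ if $x\le1$, and $(g,r)=(\lceil\log x\rceil,L)$ otherwise. In both cases $2^gr\le2^{b+2}$ and $gr=\Omega(\rho\log n)$ with $\rho=\log(1+x)$.

If $x\le1$ or $x\ge\log n$, then $\log(1+x)=\Theta(\min(b,x))$, so this protocol serves for both statements. If $1<x<\log n$, use Lemma 2 followed by Lemma 1, with
$$g=\big\lfloor\min(x,\tfrac12\log\log n)\big\rfloor,\qquad r=L .$$
This is SPLIT-MERGE. Its messages fit in a round, because $2gL\le2^{b+2}$ and $2^g(D+1)\le\log n<2^b$. Since $b<2\log\log n$, we have $gr=\Omega(\rho\log n)$ with $\rho=\min(b,x)$.

In all cases, $g\le b$ and a batch takes $O(\log n)$ minislots. Repeat each batch $900$ times, so that a node misses a given piece with probability at most $e^{-3}<1/20$.

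We now use the cycles of [6]. At the start of a cycle, each source encodes its current version with a binary linear code of length $4B$ and distance greater than $0.4B$. Such a code exists by the Gilbert–Varshamov bound. The codewords are cut into pieces, padded as needed, and sent in batches. A cycle lasts
$$c=O\Big(1+\frac{\log n}{\ell}\Big(1+\frac{mB}{gr}\Big)\Big)=O\Big(\frac{\log n}{\ell}+\frac{mb}{\rho}\Big)$$
slots. By Markov's inequality, a node misses at most a tenth of a given codeword with probability at least $1/2$, whatever happened in earlier cycles. In that case it decodes the file.

If the last success was $j$ cycles before the current one, the age is at most $(j+1)c$. Hence $\mathbb E[X_t^{vf}]\le3c$. Every message states code bits that its sender knows, so the protocols are linear. $\blacksquare$

Theorems 1 and 2 determine the optimal age of safe protocols when $mB\le n^{1/40}$. For a single file in this range, they have three consequences.

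1. With $b=O(1)$, the optimal age is $\Theta(\log n)$ for every $\ell$. The gain from slicing disappears.
2. With $\ell\ge\log n$, constant age is achievable exactly when $2^b=\Omega(b\log n)$, that is, when $b\ge\log\log n+\log\log\log n-O(1)$.
3. If $B\ge2$ is a power of two and the slicing can be chosen freely, the optimal age is $\Theta(1+\frac{\log n\log B}{B})$. Indeed, $b/B+b2^{-b}\ge\frac{\log B}{B}$ for every $b$, and a power of two $b\in[\log B,2\log B)$ attains this order. The smallest files that admit constant age thus have $\Theta(\log n\log\log n)$ bits.

## III. Gossiping with Many Files

The second bound of Theorem 1 relies on no node hearing two rare packets. This need not hold for large libraries, including the $n$-file system of [6]. We instead measure what a random group of nodes learns from outside the group.

**Theorem 3.** *For all $m\le n$, $b$ and $\ell$:*

*(a) every linear protocol has $\Delta=\Omega(mb/x)$;*

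*(b) every forwarding protocol has $\Delta=\Omega(mb/\log(1+x))$;*

*(c) every safe protocol has $\Delta=\Omega(mb/(x\log\log n))$.*

**Proof:** Use the sources, window and conditioning from the proof of Theorem 1. For $\lambda\in\{1,2,4,\dots\}$ with $\lambda\le\sqrt n$, form a group $G$ by drawing $\lambda$ nodes uniformly with replacement, independently of the execution. The group *imports* a packet if some member receives it and no member offers it.

Condition on the state at the start of the minislot of a packet $p$, and let $y$ be the fraction of nodes offering $p$. With probability $(1-y)^\lambda$, no member offers it. Given the group, each member receives it with probability at most $yn/(n-1)\le2y$. The import probability is therefore at most
$$2\lambda ye^{-\lambda y}\le4\big(e^{-\lambda y/2}-e^{-\lambda y}\big).$$
The sum over $\lambda$ telescopes to at most $4$, and is zero if $y=0$. A similar summation over scales appears in the radio broadcast lower bound of [12].

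There are at least $\frac12\log n$ values of $\lambda$. Thus, for any fixed weights $w(p)\ge0$, some $\lambda$ satisfies
$$\mathbb E\sum_{p\text{ imported}}w(p)\le\frac{8}{\log n}\sum_pw(p)\,\mathbb P(p\text{ is offered}).\tag{3}$$

Call a file *foreign* if its source is outside $G$. On average, at most $m/\sqrt n$ files are not foreign. Let $Z$ count the fresh claims about foreign files made by the first member, which is a uniformly random node. It suffices to prove
$$\mathbb E[Z]\le C\tau\rho/b\tag{4}$$
for a constant $C$, with $\rho=x$, $\log(1+x)$ and $x\log\log n$, respectively. For $\tau=\lfloor mb/(4C\rho)\rfloor$, at least half of all claims are then stale in expectation.

*(a)* Substitute the old contents into the equations of $p$, and let $c_p$ be their rank in the fresh contents. A packet is offered only if its equations hold, which has probability at most $2^{-c_p}$.

A packet offered by a member adds nothing to what the group knows. By induction on time, the members' claims therefore follow from the old contents, their own files and the imported equations. Hence $BZ\le\sum_{p\text{ imported}}c_p$. Applying (3) with $w(p)=c_p$, and using $c_p2^{-c_p}\le1/2$,
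$$\mathbb E[Z]\le\frac{4M}{B\log n}=\frac{8\tau x}{b}.$$

*(b)* For $x\le1$, this follows from (a). Otherwise, let $g=\lceil\log x\rceil$, and call a piece *large* if its rank in the fresh contents is at least $g$. The first member takes part in $2\tau\ell$ calls on average, so the other pieces give it expected rank at most $2\tau\ell g$.

A large piece of a foreign file is imported the first time any member receives it, since no member can yet offer it. Apply (3) with $w(p)=c_p\mathbf 1\{c_p\ge g\}$. The large foreign pieces contribute expected rank at most
$$\frac{8Mg2^{-g}}{\log n}\le16\tau\ell g.$$
Thus $\mathbb E[Z]\le18\tau g/b$, which gives (4).

*(c)* We use a cut-and-paste argument from communication complexity [13]. Let $Y$ be the set of imported packets. Let $Y'$ be the set of packets offered by some member and by no non-member. By (3) with $w\equiv1$, we can choose $\lambda$ so that $\mathbb E|Y|\le8M/\log n$. Also $\mathbb E|Y'|\le M/\sqrt n$, because the lowest-numbered node offering a packet of $Y'$ must be a member. With $h$ the binary entropy function, subadditivity and concavity give
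$$H(Y,Y')\le Mh\Big(\frac8{\log n}\Big)+Mh\Big(\frac1{\sqrt n}\Big)=O\Big(\frac{M\log\log n}{\log n}\Big).\tag{5}$$

Condition on $G$ and on the members' own files, and take two executions $E_1,E_2$ with the same $(Y,Y')$. Use the contents of $E_2$. Give members their views from $E_1$ and non-members their views from $E_2$. By induction on time, this is a faulty run:

- A packet needed by a member is offered by a member in $E_1$ or lies in $Y$. In the latter case, a non-member offers it in $E_2$.
- A packet needed by a non-member is offered by a non-member in $E_2$ or lies in $Y'$. In the latter case, a member offers it in $E_1$.

By safety, the members' claims in $E_1$ are true in $E_2$. Thus $(Y,Y')$ determines every version counted by $Z$, and (1) and (5) give (4). $\blacksquare$

Together with Theorem 2 and the first bound of Theorem 1, this proves the remaining rows of the table. For $m=n$, the optimal age of linear protocols is $\Theta(n+nb2^{-b}\log n)$. The $O(n)$ age of [6], whose RLC packets have coefficient vectors of at least $n\log n$ bits, is therefore achievable with packets of $\log\log n+\log\log\log n+O(1)$ bits in total. Linear protocols cannot shorten these packets by more than an additive constant. At this packet size, the optimal age of forwarding protocols is larger by a factor $\Theta(\log\log n/\log\log\log n)$.

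## IV. Conclusion

We determined the order of the optimal version age of anonymous gossip when headers count against the bandwidth. The result covers all safe protocols for libraries of at most $n^{1/40}$ bits, and linear and forwarding protocols for libraries of any size. Near the critical packet size, splitting and reassembling pieces at the relays is optimal, while forwarding is not.

A gap of $O(\log\log n)$ remains for nonlinear safe protocols with large libraries. The lower bounds do not address protocols that may err, or whose correctness relies on packets never being lost or duplicated. All results are asymptotic, and the constants have not been optimized.
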